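# On Prescribing the Variance of the Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) of a neural network is usually estimated by sampling either the gradient or the Hessian of the log-likelihood. Soen and Sun computed the covariances of these two estimators for a given network. We ask the inverse question: which tensor fields on the parameter space can occur as these covariances? For the gradient estimator, any smooth FIM and covariance that strictly satisfy a necessary pointwise moment condition are realized exactly by a softmax model with finitely many classes. The same holds for the moments of the score up to any order, which extends Lê's realization theorem beyond order three. For both estimators together, up to a constant scale factor and boundary cases, the only constraint is a Cramér–Rao inequality involving first derivatives of the FIM. Without the scale factor, no pointwise criterion involving finitely many derivatives exists. We deduce optimal lower bounds on both variances and determine which fields tanh networks can approximate.

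## 1 Introduction

The Fisher information describes how strongly the law of an observation responds to a change of the parameters. It gives the parameter space a Riemannian metric, which natural gradient descent follows [Amari, 2016]. In large models it is rarely computed exactly, so one needs to understand the noise in its estimates.

Consider a model $p(y\mid\theta)$ with $d$ parameters and log-likelihood $\ell$. Write $s=\nabla\ell$ for the score and $H=-\nabla^2\ell$. The Fisher information matrix (FIM) is $\mathcal I(\theta)=\mathbb E(ss^\top)=\mathbb E(H)$. From $N$ independent samples of the model we obtain two unbiased estimators,

$$
\hat{\mathcal I}_1=\frac1N\sum_{i=1}^N s(y_i)s(y_i)^\top,\qquad
\hat{\mathcal I}_2=\frac1N\sum_{i=1}^N H(y_i). \tag{1}
$$

Their normalized covariances

$$
\mathcal C_1(\theta)=N\,\mathrm{Cov}(\hat{\mathcal I}_1),\qquad
\mathcal C_2(\theta)=N\,\mathrm{Cov}(\hat{\mathcal I}_2) \tag{2}
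$$

are tensors of order four that do not depend on $N$. Soen and Sun [2021] computed them for feed-forward networks and bounded them from above.

The fields $\mathcal I$, $\mathcal C_1$ and $\mathcal C_2$ are built from derivatives of the same functions. One might therefore expect differential relations among them, like the Gauss–Codazzi equations of a surface. Does a curved or rapidly changing FIM force an estimator to be noisy? More generally, which fields can occur?

Our contributions are as follows.

- We show that $\mathcal I$ and $\mathcal C_1$ can be prescribed exactly, subject only to a strict moment condition at each point. This extends to score moments of every order (Sections 3.1 and 3.2).
- We solve the joint problem for both estimators up to scale, and derive optimal lower bounds on their variances (Sections 3.3 and 3.4).
- We show that at a fixed scale the problem for $\hat{\mathcal I}_2$ has no pointwise answer of finite order (Section 3.5).
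- We transfer the results to a parameter block of a tanh network (Section 4).

Section 5 reviews earlier work and Section 6 concludes. The proofs are in the Appendix.

## 2 Models with Softmax Output

The parameter domain $\mathcal M$ is either the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ or a compact subset of $\mathbb R^d$. In the second case, smooth fields and identities between them are understood on a neighborhood of $\mathcal M$. Smooth means $C^\infty$.

A *softmax model* with $n$ classes is

$$
p(y\mid\theta)=\frac{\exp h_y(\theta)}{\sum_{a=1}^n\exp h_a(\theta)},\qquad y\in\{1,\dots,n\}, \tag{3}
$$

where the logits $h_a$ are smooth. A classifier with smooth activations and a fixed input has this form. We allow arbitrary smooth logits until Section 4.

A tensor $C_{ijkl}$ is of *covariance type* if $C_{ijkl}=C_{jikl}=C_{klij}$. It then defines a quadratic form on symmetric matrices, to which $\succeq$ and $\succ$ refer. A tensor is *totally symmetric* if it is invariant under all permutations of its indices.

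Let $\tau_j=\mathbb E(s^{\otimes j})$, so that $\tau_1=0$ and $\tau_2=\mathcal I$. Let $\kappa$ be the fourth cumulant tensor of $s$. Then

$$
\mathcal C_1=\tau_4-\mathcal I\otimes\mathcal I,\qquad
(\mathcal C_1)_{ijkl}=\kappa_{ijkl}+\mathcal I_{ik}\mathcal I_{jl}+\mathcal I_{il}\mathcal I_{jk}. \tag{4}
$$

Given $\mathcal I$, prescribing $\mathcal C_1$ is thus the same as prescribing $\tau_4$ or $\kappa$.

**Lemma 1.** *The set of triples $(\mathcal I,\kappa,\mathcal C_2)$ of softmax models is closed under addition.*

Indeed, the logits $h_y+h'_{y'}$ describe two independent labels. Their scores and Hessians add, and so do the cumulants.

## 3 The Attainable Variances of the FIM Estimators

### 3.1 The First Estimator

For $m\ge2$, let $\mathcal P_m$ be the closure of the set of moment vectors $(\mathbb E\xi^{\otimes2},\dots,\mathbb E\xi^{\otimes m})$ of centered, finitely supported random vectors $\xi\in\mathbb R^d$. It is a convex set with nonempty interior in the space of tuples of totally symmetric tensors.

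A pair $(g,C)$ satisfies the *moment condition* if

$$
(g,\,0,\,C+g\otimes g)\in\mathcal P_4. \tag{5}
$$

It does so *strictly* if this point lies in the interior of $\mathcal P_4$.

**Theorem 2.** *The pair $(\mathcal I,\mathcal C_1)$ of every softmax model satisfies (5) at every point. Conversely, suppose that smooth fields $g$ and $C$ satisfy (5) strictly on $\mathcal M$. Then some softmax model has $\mathcal I=g$ and $\mathcal C_1=C$.*

**Remark 2.1.** Condition (5) involves no derivatives. Neither the curvature of the FIM nor its rate of change constrains the variance of $\hat{\mathcal I}_1$.

The converse is a special case of the following statement.

**Theorem 3.** *Let $m\ge2$, and let $t=(t_2,\dots,t_m)$ be a smooth field on $\mathcal M$ with values in the interior of $\mathcal P_m$. Then some softmax model has $\tau_j=t_j$ for all $2\le j\le m$. The same holds on any compact smooth manifold, with $\mathcal P_m$ formed in each cotangent space.*

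**Remark 3.1.** The interior of $\mathcal P_3$ consists of all $(t_2,t_3)$ with $t_2\succ0$. To see this, note that a centered two-point law with mass $\varepsilon^3$ at $\xi/\varepsilon$ has moments tending to $(0,\xi^{\otimes3})$. Moreover, second and third central moments add under independent sums. The case $m=3$ is therefore the smooth case of the theorem of Lê [2007]. Order four is the first at which inequalities couple the tensors.

### 3.2 Positive Definiteness

Condition (5) implies that $C\succeq0$ and that $Q=C+g\otimes g$ is totally symmetric. In low dimensions these requirements are enough.

**Proposition 4.** *Let $g\succ0$ and let $Q=C+g\otimes g$ be totally symmetric. For $d\le2$, condition (5) holds strictly if and only if $C\succ0$. For $d=3$, condition (5) implies*

$$
Q_{1111}+Q_{3333}+2Q_{1122}-4Q_{1123}-2g_{11}+2g_{22}+4g_{23}+1\ge0, \tag{6}
$$

*which can fail when $C\succ0$.*

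For example, on an interval any two smooth positive functions are the Fisher information and the variance of the squared score of some softmax model.

### 3.3 Both Estimators Together

The second estimator does respond to changes in the FIM. For a smooth field $g\succ0$ and a totally symmetric tensor $c$ of order three, define

$$
\Gamma(g,c)_{ijkl}=\sum_{a,b}(\partial_ag_{ij}-c_{ija})\,(g^{-1})_{ab}\,(\partial_bg_{kl}-c_{klb}).
$$

A pair $(g,C)$ satisfies the *Cramér–Rao condition* at a point if

$$
C\succeq\Gamma(g,c)\quad\text{for some totally symmetric }c. \tag{7}
$$

It does so *strictly* if $\succ$ is possible. The condition is unchanged when $g$ and $C$ are multiplied by the same positive constant.

**Theorem 5.** *Let $g\succ0$, $K$ and $C$ be smooth fields on $\mathcal M$, where $K$ is totally symmetric of order four and $C$ is of covariance type.*

*(i) If a softmax model has $(\mathcal I,\kappa,\mathcal C_2)=\mu(g,K,C)$ for some constant $\mu>0$, then (7) holds at every point.*

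*(ii) If (7) holds strictly at every point, then for every sufficiently large real $\mu$ some softmax model has*

$$
\mathcal I=\mu g,\qquad
(\mathcal C_1)_{ijkl}=\mu^2(g_{ik}g_{jl}+g_{il}g_{jk})+\mu K_{ijkl},\qquad
\mathcal C_2=\mu C .
$$

**Remark 5.1.** By Lemma 1, this is the scaling of $\mu$ independent replicates. The identities in (ii) are exact and $K$ is unrestricted. Hence any continuous, positively homogeneous inequality for $(\mathcal I,\kappa,\mathcal C_2)$ that holds in all softmax models with $\mathcal I\succ0$ follows from (7). This includes inequalities that involve derivatives or integrals over $\theta$.

**Remark 5.2.** The necessity of (5) and (7) uses only differentiation under the expectation. It also holds for smooth networks with other exponential family outputs. In the sense of Theorems 2 and 5, softmax outputs already produce everything those outputs can.

### 3.4 Optimal Lower Bounds

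For $\mathcal I\succ0$, we measure the errors in the Fisher metric itself:

$$
v_z(\theta)=N\,\mathbb E\big\|\mathcal I^{-1/2}(\hat{\mathcal I}_z-\mathcal I)\,\mathcal I^{-1/2}\big\|_F^2,\qquad z=1,2.
$$

Let $(\mathrm{curl}\,g)_{ijk}=\partial_kg_{ij}-\partial_jg_{ik}$. This tensor vanishes identically exactly when $g$ is locally a Hessian. We write $\|\cdot\|_g$ for the Frobenius norm in a $g$-orthonormal basis.

**Proposition 6.** *Let $g\succ0$ be smooth on $\mathcal M$.*

*(i) Every softmax model with FIM $g$ has $v_1\ge d(d-1)$. Every smooth function $f>d(d-1)$ equals $v_1$ for some such model.*

*(ii) If $\mathcal M=\mathbb T$, a model with FIM $g$ and $n$ classes has $\max_\theta v_1\ge d(d-1)+d^2/(n-1)$.*

*(iii) Every softmax model with FIM $g$ has $v_2\ge\frac13\|\mathrm{curl}\,g\|_g^2$. For every smooth $f>\frac13\|\mathrm{curl}\,g\|_g^2$ and all large $\mu$, some softmax model has FIM $\mu g$ and $v_2=f/\mu$.*

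**Remark 6.1.** By (ii), strictness cannot be removed from Theorem 2. Also, the number of classes cannot be bounded in terms of $d$ alone, unlike the ambient dimension in Nash's embedding theorem.

**Remark 6.2.** For the metric $\mu g$, the lower bound in (iii) equals $\|\mathrm{curl}\,g\|_g^2/(3\mu)$. It is therefore asymptotically attained for every metric, at all points simultaneously.

### 3.5 The Role of the Scale

One may hope to fix $\mu=1$ in Theorem 5 by adding further differential inequalities to (7). No criterion of finite order can achieve this.

**Theorem 7.** *Let $\mathcal M\subset\mathbb R^d$ be a closed ball centered at the origin.*

*(i) Suppose that a sequence of softmax models has a common FIM $g$, and that $\mathcal C_2\to0$ uniformly on $\mathcal M$. Then, for some probability measure $\nu$,*

$$
g(\theta)=\nabla^2\log\int e^{x\cdot\theta}\,d\nu(x)
$$

*in the interior of $\mathcal M$. In particular, $g$ is real analytic there.*

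*(ii) For every $r\ge0$ there is a smooth pair $(g,C)$ satisfying (7) strictly that is not the pair $(\mathcal I,\mathcal C_2)$ of any softmax model. Yet at each point of $\mathcal M$, some softmax model matches $(g,C)$ and all its derivatives up to order $r$.*

Thus for any given FIM the variance of $\hat{\mathcal I}_1$ can approach its pointwise minimum. The variance of $\hat{\mathcal I}_2$ can approach zero only if the FIM is that of an exponential family with natural parameter $\theta$.

## 4 Realization by Neural Networks

In practice one often estimates a diagonal block of the FIM. Let $\mathcal M\subset\mathbb R^d$, fix an input $x$ and a matrix $W_0$, and consider the logits

$$
h(\theta)=W_2\tanh\!\big(W_1\tanh(W_0x+\theta)+b_1\big)+b_2. \tag{8}
$$

The block $\theta$ consists of the biases of the first hidden layer. The remaining weights, the second width and the number of classes specify the network.

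**Proposition 8.** *(i) A continuous pair $(g,C)$ on $\mathcal M$ is a uniform limit of pairs $(\mathcal I,\mathcal C_1)$ of networks (8) if and only if it satisfies (5) at every point.*

*(ii) Fix $r\ge1$ and a triple $(g,K,C)$ as in Theorem 5. It is a limit of positive multiples of network triples $(\mathcal I,\kappa,\mathcal C_2)$, uniformly on $\mathcal M$ with all derivatives up to order $r$, if and only if (7) holds at every point.*

Part (i) also covers singular FIMs. A variance bound in terms of the FIM that goes beyond (5) must therefore use information such as the width, the size of the weights or the number of classes.

## 5 Related Work

The estimators (1) are compared by Guo and Spall [2019] and by Delattre and Kuhn [2019]. Soen and Sun [2021] derived their covariances for deep networks, and Soen and Sun [2024] gave two-sided bounds for the diagonal entries. Sun [2025] introduced a Hutchinson-type estimator whose diagonal entries have bounded relative variance. These works start from a given model.

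Lauritzen [1987] asked whether every metric and totally symmetric tensor of order three come from a statistical model. Lê [2007] proved that they do on compact manifolds. Her proof combines the theorem of Nash [1956] with a theorem of Gromov [1986] on cubic forms, and uses a sign cancellation that is unavailable at even orders. Cortés Oyarce and Petrache [2026] realize any third cumulant tensor at one point of an exponential family. The tensors $\tau_j$ generate all tensors invariant under congruent Markov morphisms [Schwachhöfer et al., 2017]. We know of no earlier theorem prescribing them jointly as fields beyond order three, or prescribing $\mathcal C_2$.

The necessity of (7) is classical. It comes from regressing $H$ on $s$, and the residual defines the statistical curvature of Efron [1975]. Our contribution is the converse. The potential used in its proof is a variant of the contrast functions of Matumoto [1993].

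Several other tools are borrowed. The algebraic inversion of a linearized equation at a free map is due to Nash and was developed by Gromov. We organize it with the higher Euler operators [Olver, 1993]. The piecewise affine functions in Lemma A.1 are standard in the calculus of variations [Dacorogna, 2008]. Inequality (6) comes from a polynomial of Choi and Lam [1977]. The proof of Theorem 7 uses Le Cam's change of measure argument [van der Vaart, 1998, Chapter 6].

## 6 Conclusion

We determined, apart from boundary cases, which fields can be the FIM and the covariance of its gradient estimator. Up to scale, we did the same for both estimators together. The first estimator obeys only a pointwise moment condition, while the variance of the second is bounded below by the curl of the FIM. Our exact results allow arbitrary smooth logits, and the results for tanh networks are approximate. We give no upper bound on the number of classes or on the scale $\mu$. A description of the pairs $(\mathcal I,\mathcal C_2)$ at a fixed scale remains open, and by Theorem 7 it cannot be a pointwise condition of finite order.

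---

# Appendix

Fields on $\mathbb T$ carry the $C^\infty$ topology, and $\mathbb T$ has total measure one. We use the following fact twice. If an integrand is smooth in $(\theta,\omega)$, where $\omega$ ranges over the product of a torus and a cube, then its Riemann sums in $\omega$ converge in $C^\infty(\mathbb T)$.

## A Two Auxiliary Results

### A.1 The Moment Set

For $f\in C^\infty(\mathbb T)$, let $T(f)=\big(\int_{\mathbb T}(\nabla f)^{\otimes j}\big)_{j=2}^m$.

**Lemma A.1.** *(a) The moment vector of any centered law with finite $m$-th moment lies in $\mathcal P_m$. It is an interior point if the law has a positive continuous density.*

*(b) Every interior point of $\mathcal P_m$ is the moment vector of a centered, finitely supported law.*

*(c) The closed convex hull of the vectors $T(f)$ is $\mathcal P_m$.*

*Proof.* (a) Conditional expectations on suitable finite partitions are centered and converge in $L^m$. This gives the first claim.

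For the second, fix a nonzero bump function $\varphi\ge0$. On polynomials of degree at most $m$, the map $P\mapsto(\int\varphi P\,\xi^\alpha d\xi)_{|\alpha|\le m}$ is bijective, since its matrix is a positive definite Gram matrix. Adding a small $\varphi P$ to the density therefore moves the moments of orders $2,\dots,m$ in any chosen direction, while preserving the mass and the mean.

(b) A finite-dimensional convex set contains the interior of its closure.

(c) Since $\int\nabla f=0$, part (a) gives $T(f)\in\mathcal P_m$. For the other inclusion, note that the centered laws on a fixed finite set form a polytope whose vertices have at most $d+1$ atoms. It suffices to treat atoms $\xi_0,\dots,\xi_d$ with weights $\lambda_i$. After a small perturbation and recentering, all $\lambda_i$ are positive and the $\xi_i$ are affinely independent.

The Lipschitz function $f_0(x)=\max\{0,\,1+\min_i\xi_i\cdot x\}$ is then supported on a bounded simplex $\Delta$. Its gradient equals one of the $\xi_i$ almost everywhere on $\Delta$. Since $\int\nabla f_0=0$, affine independence forces the corresponding volume fractions to be the $\lambda_i$.

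By Vitali's covering theorem, finitely many disjoint sets $x_0+\rho\Delta$ cover all but an arbitrarily small part of $\mathbb T$. Place the function $\rho f_0((x-x_0)/\rho)$ on each of them, extend by zero, and mollify. The resulting $T(f)$ is arbitrarily close to the given moment vector. ∎

### A.2 Local Solvability

We use the following case of the Nash–Moser theorem [Hamilton, 1982, Part III, Theorem 1.1.3]. It applies because smooth nonlinear differential operators on a compact manifold are smooth tame maps [Hamilton, 1982, Part II, Section 2.2].

> Let $\Phi$ be a smooth nonlinear differential operator from an open set $\mathcal U\subset C^\infty(\mathbb T,\mathbb R^n)$ to $C^\infty(\mathbb T,\mathbb R^{n'})$. Suppose that $V(u,f)$ is a smooth differential operator in $(u,f)$, linear in $f$, with $D\Phi(u)V(u,f)=f$ for all $u\in\mathcal U$ and all $f$. Then $\Phi(\mathcal U)$ contains a neighborhood of $\Phi(u)$ for each $u\in\mathcal U$.

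For a tuple $\boldsymbol\ell=(\ell^1,\dots,\ell^n)$ of smooth functions on $\mathbb T$, define

$$
\Phi(\boldsymbol\ell)=\sum_{a=1}^n e^{\ell^a}\Big(1,\ (\nabla\ell^a)^{\otimes2},\dots,(\nabla\ell^a)^{\otimes m},\ \nabla^2\ell^a\otimes\nabla^2\ell^a\Big). \tag{A.1}
$$

The target consists of a scalar field, totally symmetric fields of orders $2,\dots,m$, and a field of covariance type. If the first component is $1$, the $\ell^a$ are the log-likelihoods of a softmax model.

**Lemma A.2.** *Let $m\ge4$. There is a tuple $\boldsymbol\ell_0$ with $\sum_ae^{\ell_0^a}=1$ such that the image of $\Phi$ contains a neighborhood of $\Phi(\boldsymbol\ell_0)$.*

*Proof.* Introduce a variable $\ell_\alpha$ of weight $|\alpha|$ for each nonzero multi-index $\alpha$. Let $\mathcal A_w$ be the space of polynomials in these variables that are homogeneous of weight $w$, and let $\mathcal A=\bigoplus_{w=0}^m\mathcal A_w$. We write $P[\ell]$ for the result of substituting $\ell_\alpha=\partial^\alpha\ell$.

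Define subspaces $\mathcal V_w\subset\mathcal A_w$ as follows. Set $\mathcal V_0=\mathbb R$ and $\mathcal V_1=0$. For $w\ge2$, take the forms $R(\nabla\ell)$ of degree $w$, and for $w=4$ add the quadratic forms $B(\nabla^2\ell)$. Then $\Phi(\boldsymbol\ell)$ is the field of linear functionals $P\mapsto\sum_ae^{\ell^a}P[\ell^a]$ on $\mathcal V=\bigoplus_w\mathcal V_w$.

*Step 1: a free tuple.* Let $E$ be the space of trigonometric polynomials of degree at most $m$ in each variable. At every point, the derivatives up to order $m$ of an element of $E$ can be prescribed arbitrarily. Choose a finite grid $\{h^a\}\subset E$ on which no nonzero polynomial function on $E$ of degree at most $m$ vanishes. Put $F=\log\sum_ae^{h^a}$ and $\ell_0^a=h^a-F$.

Suppose that $P\in\mathcal A$ and that $P[\ell_0^a](\theta)=0$ for all $a$ at some point $\theta$. With $F$ fixed, the polynomial $h\mapsto P[h-F](\theta)$ then vanishes on $E$, so $P=0$.

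Fix a basis $P_1,\dots,P_b$ of $\mathcal A$ and let $r^a=(P_i[\ell^a])_{i=1}^b$. We have shown that $G=\sum_ae^{\ell^a}r^a(r^a)^\top$ is everywhere invertible at $\boldsymbol\ell_0$. It remains so on a neighborhood $\mathcal U$ of $\boldsymbol\ell_0$.

*Step 2: the linearization.* For a variation $v=(v^a)$, set

$$
L(P)=\sum_ae^{\ell^a}v^aP[\ell^a],\qquad P\in\mathcal A.
$$

On $\mathcal U$, every smooth field $L$ of functionals on $\mathcal A$ arises in this way, by taking

$$
v^a=(r^a)^\top G^{-1}\big(L(P_i)\big)_{i=1}^b. \tag{A.2}
$$

Define commuting operators $\mathcal D_i$ by $\partial_i(e^\ell P[\ell])=e^\ell(\mathcal D_iP)[\ell]$. Each raises the weight by one. We apply the identity

$$
u\,\partial^\alpha v=\sum_{\beta\le\alpha}\binom\alpha\beta\,\partial^\beta\big(v\,(-\partial)^{\alpha-\beta}u\big)
$$

with $u=e^\ell\,\partial P/\partial\ell_\alpha$. This gives

$$
\big(D\Phi(\boldsymbol\ell)v\big)(P)=L(\mathcal EP)+\sum_{\beta\ne0}\partial^\beta L(\mathcal E^\beta P), \tag{A.3}
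$$

where

$$
\mathcal EP=P+\sum_{\alpha\neq0}(-\mathcal D)^\alpha\frac{\partial P}{\partial\ell_\alpha},\qquad
\mathcal E^\beta P=\sum_{\alpha\ge\beta}\binom\alpha\beta(-\mathcal D)^{\alpha-\beta}\frac{\partial P}{\partial\ell_\alpha}.
$$

The operator $\mathcal E$ preserves the weight, and $\mathcal E^\beta$ lowers it by $|\beta|$.

*Step 3: $\mathcal E$ is injective on each $\mathcal V_w$.* We have $\mathcal E1=1$. For $w\ge2$, write $P=R+B$, with $B=0$ unless $w=4$. On the linear function $\ell=\xi\cdot\theta$, the value of $\mathcal EP$ is $(1-w)R(\xi)$. For $w=4$ and $\ell=\frac12\theta^\top A\theta$, its value at $\theta=0$ is $3B(A)$. Both values follow from Euler's identity for homogeneous polynomials. Hence $\mathcal EP=0$ implies $P=0$.

*Step 4: a right inverse.* Choose linear left inverses $\mathcal F_w:\mathcal A_w\to\mathcal V_w$ of $\mathcal E$. Given a smooth field $f$ of functionals on $\mathcal V$, define $L$ by induction on $w$:

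$$
L(P)=f(\mathcal F_wP)-\sum_{\beta\ne0}\partial^\beta L(\mathcal E^\beta\mathcal F_wP),\qquad P\in\mathcal A_w.
$$

The sum involves only lower weights, so $L$ is a linear differential operator applied to $f$. Define $V(\boldsymbol\ell,f)=v$ by (A.2). By (A.3), $D\Phi(\boldsymbol\ell)v=f$, and the Nash–Moser theorem applies. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorems 2 and 3

Multiplying the score by an independent random sign shows that (5) is necessary. The converse in Theorem 2 is Theorem 3 with $t=(g,0,C+g\otimes g)$. We first prove Theorem 3 for $\mathcal M=\mathbb T$.

Let $\mathcal R$ be the set of fields (A.1) with the last component omitted, where $n$ is arbitrary. Concatenating tuples and adding constants to them shows that $\mathcal R$ is closed under sums and positive multiples. We must show that $(1,t)\in\mathcal R$.

*Step 1: smooth weights.* By Lemma A.1(c) and compactness, $t(\mathbb T)$ lies in the interior of the convex hull of finitely many vectors $T(f_1),\dots,T(f_q)$. Each $t(\theta)$ is a convex combination of these with strictly positive weights. The map $w\mapsto(\sum_i w_i,\sum_i w_iT(f_i))$ is onto, so such weights extend smoothly to nearby points. A partition of unity gives smooth functions $w_i>0$ with

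$$
\sum_iw_i(\theta)=1,\qquad\sum_iw_i(\theta)T(f_i)=t(\theta).
$$

*Step 2: approximation.* Take $\varphi\in C_c^\infty((0,1))$ with $0\le\varphi\le1$, extended by zero. For $z\in[0,1]$ put

$$
\chi_i(\theta,z)=\varphi\!\left(\frac{z-w_1(\theta)-\dots-w_{i-1}(\theta)}{w_i(\theta)}\right).
$$

These functions have disjoint supports, and $\int_0^1\chi_i^j\,dz=w_i\int\varphi^j$. For a positive integer $k$ and $y\in\mathbb T$, let

$$
\ell_k(\theta;y,z)=\frac1k\sum_i\chi_i(\theta,z)f_i(k\theta+y).
$$

By Riemann sums, the field

$$
\iint e^{\ell_k}\big(1,(\nabla\ell_k)^{\otimes2},\dots,(\nabla\ell_k)^{\otimes m}\big)\,dy\,dz \tag{B.1}
$$

belongs to the closure $\overline{\mathcal R}$. After differentiating, substitute $x=k\theta+y$. Then

$$
\ell_k=\frac1k\sum_i\chi_if_i(x),\qquad
\nabla\ell_k=\sum_i\chi_i\nabla f_i(x)+\frac1k\sum_if_i(x)\nabla_\theta\chi_i .
$$

The integrand is now a smooth function of $(\theta,x,z,1/k)$. As $k\to\infty$, the field (B.1) therefore converges in $C^\infty$ to $(1,\,t_2\int\varphi^2,\dots,\,t_m\int\varphi^m)$. Letting $\varphi$ increase to $1$ gives $(1,t)\in\overline{\mathcal R}$.

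*Step 3: exact solution.* Apply Lemma A.2 with order $\max\{m,4\}$ and discard the extra components. It gives an interior point $(1,t^0)$ of $\mathcal R$.

For small $\eta>0$, the field $t'=(t-\eta t^0)/(1-\eta)$ still takes values in the interior of $\mathcal P_m$. By Step 2,

$$
(1,t)-\eta(1,t^0)=(1-\eta)(1,t')\in\overline{\mathcal R}.
$$

Choose $u\in\mathcal R$ so close to this field that $u'=((1,t)-u)/\eta$, which is then close to $(1,t^0)$, lies in $\mathcal R$. Thus $(1,t)=u+\eta u'\in\mathcal R$.

*Step 4: other domains.* For compact $\mathcal M\subset\mathbb R^d$, rescale $\theta$ so that $\mathcal M\subset(-\pi,\pi)^d$. Using a cutoff equal to one near $\mathcal M$, interpolate between $t$ and a constant interior point of $\mathcal P_m$. This extends $t$ to $\mathbb T$, and we restrict the resulting model.

For a compact manifold, choose an embedding in some $\mathbb R^D$. At each point, restriction of covectors maps the moment set of $\mathbb R^D$ linearly onto that of the cotangent space. It therefore maps interior onto interior. Hence $t$ is locally the restriction of a smooth ambient field with interior values. Glue these fields by a partition of unity and apply the case of a compact subset of $\mathbb R^D$. ∎

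### B.2 Proof of Proposition 4

Let $\langle\cdot\rangle$ be the linear functional on polynomials of degree at most four with moments $(1,0,g,0,Q)$. Condition (5) says that $(g,Q)$ lies in the closed convex hull of the points $(\xi^{\otimes2},\xi^{\otimes4})$. By separation, this is equivalent to $\langle P\rangle\ge0$ for all nonnegative even $P$ of degree at most four. The slice of $\mathcal P_4$ with zero third moment meets the interior of $\mathcal P_4$, by Lemma A.1(a). Strictness is therefore the same as being interior within this slice.

For $d\le2$, every nonnegative polynomial of degree at most four is a sum of squares [Hilbert, 1888]. Also,

$$
\big\langle(a+b\cdot\xi+\xi^\top A\xi)^2\big\rangle=(a+\mathrm{tr}(Ag))^2+b^\top gb+C[A,A].
$$

So the open conditions $g\succ0$ and $C\succ0$ imply that (5) holds strictly. Conversely, strictness allows us to subtract a small positive multiple of any $\xi^{\otimes4}$ from $Q$. This forces $C\succ0$.

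For $d=3$, consider

$$
P=\xi_3^4+(\xi_1^2-1)^2+\xi_2^2(\xi_1+1)^2+\xi_2^2(\xi_1-1)^2-4(\xi_1^2-1)\xi_2\xi_3 .
$$

It is nonnegative by the AM–GM inequality, and $\langle P\rangle\ge0$ is (6).

Take $g=\mathrm{diag}(1,0.1,1)$. Let the nonzero entries of $Q$, up to permutation, be

$$
Q_{1111}=Q_{3333}=Q_{1122}=1.1,\quad Q_{1133}=Q_{1123}=1,\quad Q_{2233}=20,\quad Q_{2222}=10^4.
$$

The left side of (6) is $-0.4$. The matrix of $C$ splits into two blocks, indexed by $(12,13)$ and $(11,23,33,22)$:

$$
\begin{pmatrix}1.1&1\\1&1\end{pmatrix},\qquad
\begin{pmatrix}0.1&1&0&1\\1&20&0&0\\0&0&0.1&19.9\\1&0&19.9&9999.99\end{pmatrix}.
$$

The first block and the leading $3\times3$ part of the second are positive definite. The remaining Schur complement is $9999.99-20-3960.1>0$. Hence $C\succ0$. ∎

### B.3 Proof of Theorem 5

(i) By homogeneity we may take $\mu=1$. Differentiating $g=\mathbb EH$ gives

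$$
\partial_kg_{ij}=\mathrm{Cov}(H_{ij},s_k)+c_{ijk},\qquad c_{ijk}=-\mathbb E\,\partial_i\partial_j\partial_k\ell .
$$

The tensor $c$ is totally symmetric. The joint covariance of $(H,s)$ is positive semidefinite, and its Schur complement is $C-\Gamma(g,c)$.

(ii) *Step 1: preparation.* The condition $C\succ\Gamma(g,c)$ is convex in $c$ and open in $\theta$. A partition of unity therefore gives a smooth field $c$ with $R=C-\Gamma(g,c)\succ0$.

If $\mathcal M\subset\mathbb R^d$, rescale $\theta$ and extend $g,c,R,K$ to $\mathbb T$ by cutoffs, keeping $g$ and $R$ positive definite. Extend $C$ as $\Gamma(g,c)+R$. We may thus assume $\mathcal M=\mathbb T$.

The square root of $R$ gives smooth symmetric matrix fields $A_1,\dots,A_{d'}$, where $d'=d(d+1)/2$, with $R=\sum_\beta A_\beta\otimes A_\beta$.

*Step 2: a concentrated model.* Let $S$ be a smooth, totally symmetric field of order four, to be chosen later. For $y\in\mathbb T$ and $z\in[-z_0,z_0]^{d'}$, put

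$$
u_i=\sin(\theta_i-y_i),\qquad q=\sum_i\big(1-\cos(\theta_i-y_i)\big),
$$

and

$$
\psi(\theta;y,z)=\frac{|z|^2}2+\frac12\Big(g(y)+\sum_\beta z_\beta A_\beta(y)\Big)[u,u]
+\frac{c(y)[u,u,u]}6+\frac{S(y)[u,u,u,u]}{24}+\Lambda q^3 .
$$

Choose $z_0>0$ so small that the quadratic term in $u$ is at least $2\gamma_0|u|^2$ for some $\gamma_0>0$. Since $|u|^2\le2q$, a large constant $\Lambda$ gives $\psi\ge\frac12|z|^2+\gamma_0|u|^2+q^3$. Hence, for some $\gamma>0$,

$$
\psi(\theta;\theta+w,z)\ge\gamma(|w|^2+|z|^2),\qquad w\in[-\pi,\pi]^d. \tag{B.2}
$$

Consider the model $p_\varepsilon(y,z\mid\theta)\propto\exp(-\psi/\varepsilon^2)$. We claim that, for a suitable $S$, its tensors satisfy

$$
\varepsilon^2(\mathcal I,\kappa,\mathcal C_2)\longrightarrow(g,K,C)\quad\text{in }C^\infty\text{ as }\varepsilon\to0. \tag{B.3}
$$

*Step 3: the expansion.* Define

$$
U_\varepsilon=\varepsilon^{-2}\psi,\qquad X_\varepsilon=-\varepsilon^{-1}\nabla\psi,\qquad Y_\varepsilon=\varepsilon^{-1}(\nabla^2\psi-g(\theta)),
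$$

with derivatives taken in $\theta$ at fixed $(y,z)$. Up to nonrandom terms, $\varepsilon s=X_\varepsilon$ and $\varepsilon H=Y_\varepsilon$.

Now substitute $y=\theta+\varepsilon a$ and $z=\varepsilon b$. The variables $(a,b)$ range over a box $\Omega_\varepsilon$ that does not depend on $\theta$. By Taylor's formula, all three functions extend smoothly to $\varepsilon=0$, with

$$
U_0=\tfrac12g[a,a]+\tfrac12|b|^2,\qquad X_0=ga,\qquad
(Y_0)_{ij}=\sum_k(\partial_kg_{ij}-c_{ijk})a_k+\sum_\beta b_\beta(A_\beta)_{ij}.
$$

Here all fields are evaluated at $\theta$.

On $\Omega_\varepsilon$, each derivative of the three functions in $(\theta,\varepsilon)$ is bounded by a fixed polynomial in $|a|+|b|$. By (B.2), we also have $U_\varepsilon\ge\gamma(|a|^2+|b|^2)$. Since $\Omega_\varepsilon\subset\Omega_{\varepsilon'}$ for $\varepsilon'\le\varepsilon$, these bounds hold on $\Omega_\varepsilon$ at all intermediate values $\varepsilon'$.

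We may therefore expand in $\varepsilon$ under the integral sign. Every moment of $(X_\varepsilon,Y_\varepsilon)$ has an expansion to order $\varepsilon^2$, with remainder $O(\varepsilon^3)$ in each $C^r(\mathbb T)$. Extending the resulting Gaussian integrals to the whole space causes an exponentially small error.

At $\varepsilon=0$, the variables $a\sim\mathcal N(0,g^{-1})$ and $b\sim\mathcal N(0,\mathrm{Id})$ are independent. Thus

$$
\varepsilon^2\mathcal I\to g,\qquad \varepsilon^2\mathcal C_2\to\Gamma(g,c)+R=C .
$$

Next, $\varepsilon^4\kappa$ is the fourth cumulant of $X_\varepsilon$. Its constant term vanishes because $X_0$ is Gaussian. Its linear term vanishes because $(\varepsilon,a,b)\mapsto(-\varepsilon,-a,-b)$ preserves $U$ and changes the sign of $X$. So $\varepsilon^2\kappa$ converges in $C^\infty$.

The constant $\Lambda$ affects $U_\varepsilon$ and $X_\varepsilon$ only from order $\varepsilon^4$. Up to order $\varepsilon^2$, the field $S$ contributes only

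$$
\varepsilon^2S[a,a,a,a]/24\ \text{ to }U_\varepsilon,\qquad
\varepsilon^2S[a,a,a,\cdot\,]/6\ \text{ to }X_\varepsilon .
$$

To compute their effect, note that tilting the Gaussian law by $e^{v\cdot X_0}$ shifts $a$ by $v$. For any polynomial $P$, the joint cumulant of $P(a),(X_0)_{i_1},\dots,(X_0)_{i_r}$ is therefore $\mathbb E\,\partial_{i_1}\cdots\partial_{i_r}P(a)$.

It follows that the change in $U_\varepsilon$ contributes $-\varepsilon^2S$ to the fourth cumulant. The change in $X_\varepsilon$ contributes $\varepsilon^2S$ through each of its four arguments. Hence

$$
\varepsilon^2\kappa\to K^0+3S,
$$

where $K^0$ is smooth, totally symmetric, and independent of $S$ and $\Lambda$. Choose $S=(K-K^0)/3$, and then choose $\Lambda$. This proves (B.3).

For fixed $\varepsilon$, restrict $(y,z)$ to a fine regular grid. We obtain softmax models with logits $-\psi/\varepsilon^2$, whose triples converge in $C^\infty$ to that of $p_\varepsilon$. Let $\mathcal S$ be the set of triples of softmax models. We have shown that every triple satisfying (7) strictly is a limit of positive multiples of elements of $\mathcal S$.

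*Step 4: exact solution.* The set $\mathcal S$ has an interior point $x_0$. To see this, apply Lemma A.2 with $m=4$, keeping the total mass and $\tau_3$ fixed. The other components of (A.1) are continuous functions of $(\mathcal I,\kappa,\mathcal C_2)$, by (4) and $\mathbb E(H\otimes H)=\mathcal C_2+\mathcal I\otimes\mathcal I$.

Let $x=(g,K,C)$. For small $\eta>0$, the triple $x-\eta x_0$ still satisfies (7) strictly. By Step 3, there are $\sigma>0$ and $x_1\in\mathcal S$ such that $x_2=(x-\sigma x_1)/\eta$ is an interior point of $\mathcal S$.

Put $n_1=\lfloor\mu\sigma\rfloor$ and $n_2=\lfloor\mu\eta\rfloor$. As $\mu\to\infty$,

$$
x_\mu=\frac{\mu x-n_1x_1}{n_2}\longrightarrow x_2 .
$$

Thus $x_\mu\in\mathcal S$ for all large $\mu$. By Lemma 1, $\mu x=n_1x_1+n_2x_\mu\in\mathcal S$. The formula for $\mathcal C_1$ follows from (4). ∎

### B.4 Proof of Proposition 6

(i) Let $Z=s^\top g^{-1}s$. Then $\mathbb EZ=d$ and $v_1=\mathbb EZ^2-d\ge d^2-d$. Given $f>d(d-1)$, define

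$$
Q_{ijkl}=\frac{f+d}{d(d+2)}\,(g_{ij}g_{kl}+g_{ik}g_{jl}+g_{il}g_{jk}).
$$

Among spherically symmetric laws with positive continuous density, the ratio $\mathbb E|\xi|^4/(\mathbb E|\xi|^2)^2$ takes every value greater than one. At each point, choose such a law with $\mathbb E|\xi|^2=d$ and $\mathbb E|\xi|^4=f+d$. Then $g^{1/2}\xi$ has moment vector $(g,0,Q)$, which is interior by Lemma A.1(a). Theorem 2 gives the required model.

(ii) Let $(y,\theta)$ maximize $p(y\mid\theta)$. At this $\theta$, the class $y$ has probability at least $1/n$ and score zero. The Cauchy–Schwarz inequality gives $d^2\le(1-1/n)\,\mathbb EZ^2$, which is the claim.

(iii) After a linear change of coordinates, $g=\mathrm{Id}$ at the point considered. Put $B_{ijk}=\partial_kg_{ij}$. By Theorem 5(i),

$$
v_2=\sum_{i,j}(\mathcal C_2)_{ijij}\ge\min_c\|B-c\|_F^2 .
$$

The minimum is attained at $c^*_{ijk}=(B_{ijk}+B_{ikj}+B_{jki})/3$. For three numbers, the sum of squared deviations from their mean is one third of the sum of their squared pairwise differences. Apply this to $B_{ijk},B_{ikj},B_{jki}$ and sum over all indices. We get $3\|B-c^*\|_F^2=\|\mathrm{curl}\,g\|_F^2$.

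For the converse, apply Theorem 5(ii) with $K=0$ and

$$
C_{ijkl}=\Gamma(g,c^*)_{ijkl}+\frac{f-\frac13\|\mathrm{curl}\,g\|_g^2}{d(d+1)}\,(g_{ik}g_{jl}+g_{il}g_{jk}).
$$

This tensor has trace $f$ with respect to $g$, so the resulting model has $v_2=f/\mu$. ∎

### B.5 Proof of Theorem 7

(i) We suppress the index of the sequence. Let $\delta^2=\sup_{\theta\in\mathcal M}\mathbb E_\theta\|H-g\|_F^2$, so that $\delta\to0$. For $\theta,\theta'\in\mathcal M$, put $v=\theta'-\theta$ and

$$
D(\theta,\theta')=\int_0^1(1-t)\,g(\theta+tv)[v,v]\,dt .
$$

We first show that, in probability under $p(\cdot\mid\theta)$,

$$
\ell(\theta')-\ell(\theta)-s(\theta)\cdot v+D(\theta,\theta')\longrightarrow0. \tag{B.4}
$$

For each class, let $\rho(t)$ be this expression with $\theta'$ replaced by $\theta+tv$ and $v$ by $tv$. Then

$$
\rho(0)=\rho'(0)=0,\qquad \rho''(t)=-(H-g)(\theta+tv)[v,v].
$$

Let $t^*$ be the first time in $[0,1]$ at which $|\rho|=1$, or $1$ if there is none. Then $\min\{1,|\rho(1)|\}\le\int_0^{t^*}|\rho''|$.

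If $|s(\theta)|\le R$ and $t\le t^*$, then $p(y\mid\theta)\le b_R\,p(y\mid\theta+tv)$, where $b_R=\exp(1+R|v|+D(\theta,\theta'))$. Therefore

$$
\mathbb E_\theta\big[\min\{1,|\rho(1)|\}\,\mathbf 1_{|s(\theta)|\le R}\big]
\le b_R\int_0^1\mathbb E_{\theta+tv}|\rho''(t)|\,dt\le b_R|v|^2\delta .
$$

Also, $\Pr_\theta(|s(\theta)|>R)\le\mathrm{tr}\,g(\theta)/R^2$. Letting $\delta\to0$ and then $R\to\infty$ proves (B.4).

Pass to a subsequence along which the law of $s(0)$ under $p(\cdot\mid0)$ converges to some $\nu$. Let $\Psi=D(0,\cdot)$ and $L_\theta=p(y\mid\theta)/p(y\mid0)$. By (B.4), under $p(\cdot\mid0)$ the variables $L_\theta$ converge in law to $e^{x\cdot\theta-\Psi(\theta)}$, where $x\sim\nu$. The convergence is joint for any finite set of $\theta$.

By (B.4) with $\theta'=0$, the variable $\log L_\theta$ is tight under $p(\cdot\mid\theta)$. Since

$$
\mathbb E_0[L_\theta\mathbf 1_{L_\theta>R}]=\Pr\nolimits_\theta(L_\theta>R),
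$$

the sequence $L_\theta$ is uniformly integrable. From $\mathbb E_0L_\theta=1$ we get $\Psi(\theta)=\log\int e^{x\cdot\theta}d\nu$.

Now let $\theta$ be an interior point. By uniform integrability, the law of $\ell(\theta')-\ell(\theta)$ under $p(\cdot\mid\theta)$ converges to that of

$$
x\cdot v-\Psi(\theta')+\Psi(\theta),\qquad x\sim e^{x\cdot\theta-\Psi(\theta)}\,d\nu(x).
$$

By (B.4), this is also the limit law of $s(\theta)\cdot v-D(\theta,\theta')$. These variables have mean $-D(\theta,\theta')$ and bounded variance. Comparing means gives

$$
D(\theta,\theta')=\Psi(\theta')-\Psi(\theta)-\nabla\Psi(\theta)\cdot v .
$$

The second-order terms as $\theta'\to\theta$ give $g(\theta)=\nabla^2\Psi(\theta)$.

(ii) Let $\chi\ne0$ be smooth with compact support in the interior of $\mathcal M$. Let $J$ be the tensor with $J[A,A]=\|A\|_F^2$ on symmetric matrices. Set

$$
g=2\,\mathrm{Id}+\eta\nabla^2\chi,\qquad C=\delta J .
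$$

At each $\theta_0$, the derivatives of orders $2,\dots,r+2$ of $\frac12|\theta|^2+\eta\chi$ differ by $O(\eta)$ from the cumulants of a standard normal vector, uniformly in $\theta_0$. By Lemma A.1(a,b), we can fix $\eta>0$ so small that they are always the cumulants of a centered, finitely supported law $\nu_{\theta_0}$.

The softmax model $p(x\mid\theta)\propto\nu_{\theta_0}(x)\,e^{x\cdot(\theta-\theta_0)}$ has $\mathcal C_2=0$. Its FIM agrees with $g-\mathrm{Id}$ to order $r$ at $\theta_0$.

By Theorem 5 on $\mathbb T$, for every large $\mu$ some model has $(\mathcal I,\mathcal C_2)=(\mu\,\mathrm{Id},\mu J)$. Composing it with $\theta\mapsto\theta/\sqrt\mu$ gives a model on $\mathbb R^d$ with pair $(\mathrm{Id},J/\mu)$. Take $\mu=1/\delta$ and form the product of the two models. For every small $\delta$, it matches $(g,C)$ to order $r$ at $\theta_0$.

Condition (7) holds strictly with $c_{ijk}=\partial_kg_{ij}$. However, $g$ is constant near the boundary of $\mathcal M$ without being constant, so it is not analytic. By (i), no softmax model has the pair $(g,\delta J)$ once $\delta$ is small enough. ∎

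### B.6 Proof of Proposition 8

Condition (5) is closed. Condition (7) is closed under convergence of $g$, $\partial g$ and $C$ with a positive definite limit $g$. Indeed, (7) keeps the tensors $c$ bounded, so a subsequence of them converges. This proves necessity in both parts.

For sufficiency in (i), approximate the field $(g,0,C+g\otimes g)$ by smooth convex combinations of its values. Mix in a small multiple of an interior point of $\mathcal P_4$ and apply Theorem 2. For (ii), replace $C$ by $C+\delta J$ and apply Theorem 5.

It remains to approximate a given softmax model by networks (8). The map $\theta\mapsto\tanh(W_0x+\theta)$ is a diffeomorphism onto $(-1,1)^d$. Near $\mathcal M$, each logit is therefore a smooth function of the first hidden layer, and a cutoff extends that function to $\mathbb R^d$.

For a smooth nonpolynomial $\sigma$, linear combinations of the functions $u\mapsto\sigma(w\cdot u+b)$ approximate any smooth function uniformly on compact sets, together with its derivatives up to any fixed order [Pinkus, 1999, Theorem 4.1]. Apply this with $\sigma=\tanh$ and order $r+2$, taking $r=0$ in (i). The tensors $\mathcal I$, $\kappa$, $\mathcal C_1$ and $\mathcal C_2$ are smooth functions of the logits and their first two derivatives, so they converge with their derivatives up to order $r$. ∎
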